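# ON A DECOMPOSITION PROCEDURE FOR FRACTIONAL MAX-MIN PROBLEMS AND THE ALTERNATION HIERARCHY OF REFEREED GAMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper is concerned with solving a fractional max-min problem through ordinary maximization problems, each involving the feasible set of one player only. Ţigan [18] did this for a separable numerator and denominator, by specializing his extension of the Dinkelbach method [5]. To evaluate a separable objective, the holder of $x$ need only send two numbers to the holder of $y$.

We treat objectives evaluated by a dialogue of $k$ alternating messages, of $\ell_1,\dots,\ell_k$ bits or qubits. The feasible sets are arbitrary compact convex sets of strategies for this dialogue. We prove that an $\varepsilon$-optimal solution is obtained from

$$(k\kappa/\varepsilon)^{O(k)}\,\ell_1\ell_2\cdots\ell_k \tag{1.1}$$

approximately solved one-player concave programs, whose objectives consist of linear and entropy terms. Here $\kappa$ is a bound on the payoffs divided by a positive lower bound on the denominator. The count depends neither on the feasible sets nor on the amount of shared randomness or entanglement. By comparison, the bounds given by dilated entropy methods for classical dialogues [11], [6] grow with the logarithm of the number of pure strategies, which is exponential in the message lengths.

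The procedure determines the computational power of alternation between two competing provers. Feige and Kilian [7] showed that a polynomial-time referee with private coins decides PSPACE in one round and EXP in polynomially many rounds. The bound EXP also holds for quantum referees [9]. Gutoski and Wu [10] obtained PSPACE when the referee completes a long conversation with one prover before turning to the other. They recorded the higher bounded-round classes as open.

We allow polynomially long conversations and any polynomially bounded number $k(n)\ge1$ of alternations, in an order fixed in advance. The resulting class, classical or quantum, is exactly alternating polynomial space with time $n^{O(k)}$. More precisely, if only $\ell^{O(1)}$ bits or qubits are carried between the two conversations at each alternation, where $k<\ell\le n^{O(1)}$, then the time is $(n\ell^k)^{O(1)}$. In this complexity-theoretic sense the product in (1.1) is sharp.

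There are seven sections. Section 2 states the problem. Section 3 studies the one-player objectives and the reference dialogue that defines them. Section 4 gives the procedure for the auxiliary nonfractional problem, and Section 5 deduces (1.1). The last two sections contain the upper and the lower bound for refereed games.

Several ingredients are borrowed. Regularized play against the opponent's past strategies is classical [8], [16]. Lemma 3.3 is the quantum cut-and-paste argument of [12], [15]. The one-player solver of Section 6 follows [10]. Section 7 combines the protocol of [7] with a multiway search by fingerprints, familiar from communication complexity (see [14]). The new element is a regularizer made of conditional entropies, measured against a reference dialogue whose moves are renewed on separate time scales.

**2. Notation, Definitions and Known Facts.** All Hilbert spaces are finite-dimensional, logarithms are to base 2, and identity factors are omitted.

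Fix $k\ge2$, positive integers $\ell_1,\dots,\ell_k$, message spaces $\mathcal M_j$ of dimension $2^{\ell_j}$, and $\mathcal M_0=\mathbb C$. Fix also a unit vector $\psi_0\in\mathcal K_{-1}\otimes\mathcal K_0$. The two factors are the initial memories of the maximizing and the minimizing player. For $j\ge1$ let $\mathcal K_j$ be a copy of $\mathcal K_{j-2}\otimes\mathcal M_{j-1}\otimes\mathcal M_j$. A *$j$-th move* is an isometry

$$Z_j:\mathcal K_{j-2}\otimes\mathcal M_{j-1}\to\mathcal K_j\otimes\mathcal M_j .$$

The maximizing player owns the odd moves and the minimizing player the even ones. A sequence of moves produces the vectors

$$\psi_j=Z_j\psi_{j-1}\in\mathcal K_{j-1}\otimes\mathcal K_j\otimes\mathcal M_j .$$

Compose the moves of one player up to his move $j$ and trace out $\mathcal K_j$. This gives a channel from his initial memory and incoming messages to his outgoing messages. Let $J_j$ be its Choi matrix.

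*Definition 2.1.* The list of the matrices $J_j$ of a player is called his *strategy*.

We use the following facts from [4], [9]. The strategies of a player form a compact convex set, which larger memories would not enlarge. When the opponent's moves are fixed, the state of the opponent's memory and the current message is an affine function of the strategy. For each strategy we fix moves realizing it.

In particular, the state $\sigma(x,y)$ of the last message is affine in each of the two strategies $x,y$. Given Hermitian operators $A^1,A^2$ on $\mathcal M_k$, put

$$f(x,y)=\operatorname{tr}A^1\sigma(x,y),\qquad g(x,y)=\operatorname{tr}A^2\sigma(x,y),\qquad h=f/g .$$

Our problem is:

*DFM.* Find

$$V=\max_{x\in X}\ \min_{y\in Y}\ h(x,y). \tag{2.1}$$

The assumptions are:

*H*1) $X$ and $Y$ are nonempty compact convex sets of strategies of the two players.

*H*2) $\|A^1\|\le\omega$ and $\|A^2\|\le\omega$.

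*H*3) $g\ge\beta>0$ on $X\times Y$.

We write $\kappa=\omega/\beta$, so that $\kappa\ge1$.

*Definition 2.2.* A pair $(x',y')\in X\times Y$ is *$\varepsilon$-optimal* for *DFM* if

$$\max_{x\in X}h(x,y')-\min_{y\in Y}h(x',y)\le\varepsilon .$$

Such a pair is also $\varepsilon$-optimal in the sense of [18, Definition 2.2]. In a maximization problem, a feasible point is called $\Delta$-optimal if its value is within $\Delta$ of the maximum.

*Remark 2.1.* Classical randomized dialogues are included. Shared coins with law $(p_w)$ correspond to $\psi_0=\sum_w\sqrt{p_w}\,e_w\otimes e_w$, and each player copies into his memory everything he reads or sends. Any communication protocol for $f$ and $g$ on two finite input sets therefore gives an instance of (2.1) in mixed strategies.

For bounded separable functions $f=f_1(x)+f_2(y)$ and $g=g_1(x)+g_2(y)$, two messages suffice. The first player sends two random signs with means proportional to $f_1(x),g_1(x)$. The second appends two with means proportional to $f_2(y),g_2(y)$.

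Let $S$ be the von Neumann entropy, $D$ the relative entropy, and

$$b(\rho,\rho')=\bigl(2-2\|\sqrt\rho\sqrt{\rho'}\|_1\bigr)^{1/2}$$

the Bures metric. The following facts are standard (see [19]).

*F*1) (Uhlmann) If $\phi,\phi'$ purify $\rho,\rho'$ with the same purifying space, then $b(\rho,\rho')=\min_U\|\phi-U\phi'\|$, where $U$ ranges over the unitaries of that space.

*F*2) $b(\rho,\rho')^2\le D(\rho\|\rho')$ and $b(\rho,\rho')^2\le\|\rho-\rho'\|_1$.

*F*3) Channels do not increase $D$. The conditional entropy of $\ell$ qubits given any other system is concave in the state and lies in $[-\ell,\ell]$.

*F*4) For unit vectors and $0\le\Pi\le I$ we have $|\langle\phi,\Pi\phi\rangle-\langle\phi',\Pi\phi'\rangle|\le\|\phi-\phi'\|$.

**3. The Auxiliary Problem and the Reference Dialogue.** After rescaling, the parametrical problem with objective $f-tg$ takes the following form, with $0\le\Pi\le I$ on $\mathcal M_k$.

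*PA.* Find

$$\max_{x\in X}\min_{y\in Y}u(x,y),\qquad u(x,y)=\operatorname{tr}\Pi\sigma(x,y).$$

A *reference* is any sequence of moves $R=(R_1,\dots,R_k)$. Its two strategies need not belong to $X$ and $Y$. It produces vectors $\psi_j(R)$ and the payoff

$$v(R)=\langle\psi_k(R),\Pi\psi_k(R)\rangle .$$

If one player uses a strategy $z$ while the other uses his moves from $R$, we denote the vectors by $\psi_j(z;R)$.

Let $z$ be a strategy of the owner of move $j$. Denote by $\rho_j(z;R)$ and $\rho_j(R)$ the states on $\mathcal K_{j-1}\otimes\mathcal M_j$ obtained from $\psi_j(z;R)$ and $\psi_j(R)$ by tracing out $\mathcal K_j$. They describe everything held by the receiver of message $j$. Put

$$d_j(z;R)=b\bigl(\rho_j(z;R),\rho_j(R)\bigr),$$

$$E_j(z;R)=\ell_j+S(\rho_j(z;R))-S(\operatorname{tr}_{\mathcal M_j}\rho_j(z;R)).$$

By *F*3),

$$0\le E_j\le2\ell_j. \tag{3.1}$$

The functions $\rho_j(\cdot\,;R)$ and $E_j(\cdot\,;R)$ depend only on $R_1,\dots,R_{j-1}$, and $d_j(\cdot\,;R)$ depends only on $R_1,\dots,R_j$.

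Take positive weights $\tau_1,\dots,\tau_k$ with $\tau_j\ge2\tau_{j+2}$, where $\tau_j=0$ for $j>k$. The regularizer of a player is

$$\Psi(z;R)=\sum_j\tau_jE_j(z;R), \tag{3.2}$$

the sum being over his own moves.

LEMMA 3.1. *The function $\Psi(\cdot\,;R)$ is concave. Let $L$ be affine, and let $z,z'$ be respectively $\Delta$-optimal and $\Delta'$-optimal for $L+\Psi(\cdot\,;R)$ on a compact convex set of strategies. Then, for every move $j$ of this player,*

$$\tau_j\,b\bigl(\rho_j(z;R),\rho_j(z';R)\bigr)^2\le4(\Delta+\Delta'). \tag{3.3}$$

*Proof.* Take any strategies $z,z'$ and let $z''$ be their midpoint. Write $\rho_j,\rho_j',\rho_j''$ for the corresponding states, so that $\rho''_j=(\rho_j+\rho'_j)/2$. Put

$$\chi_j=S(\rho_j'')-\tfrac12S(\rho_j)-\tfrac12S(\rho_j')=\tfrac12D(\rho_j\|\rho_j'')+\tfrac12D(\rho_j'\|\rho_j'').$$

By *F*2) and the triangle inequality, $\chi_j\ge b(\rho_j,\rho_j')^2/4$.

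Let $\chi_j^0$ be the same quantity for the marginals on $\mathcal K_{j-1}$. For $j\le2$ this marginal does not depend on the strategy, so $\chi^0_j=0$. For $j\ge3$, move $j$ does not act on $\mathcal K_{j-1}$, and therefore

$$\operatorname{tr}_{\mathcal M_j}\rho_j=\operatorname{tr}_{\mathcal M_{j-1}}\bigl(R_{j-1}\rho_{j-2}R_{j-1}^*\bigr).$$

Hence $\chi_j^0\le\chi_{j-2}$ by *F*3). Summing over the player's moves, we get

$$\begin{aligned}\Psi(z'';R)-\tfrac12\Psi(z;R)-\tfrac12\Psi(z';R)&=\sum_j\tau_j(\chi_j-\chi_j^0)\\&\ge\sum_j(\tau_j-\tau_{j+2})\chi_j\ \ge\ \tfrac18\sum_j\tau_j\,b(\rho_j,\rho_j')^2 .\end{aligned}$$

Since $\Psi$ is continuous, it is concave. Under the optimality assumptions the left side is at most $(\Delta+\Delta')/2$, because $z''$ is feasible and $L$ is affine. This gives (3.3). ∎

We next describe how one move of a strategy is inserted into the reference. Fix $\delta>0$.

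*Definition 3.1.* Let $z$ be a strategy of the owner of move $j$, and let $Z_j$ be its $j$-th move. For $j\le2$, the *graft* of $z$ at $j$ is $Z_j$. For $j\ge3$, a graft is a move $Z_jU$, where $U$ is a unitary of $\mathcal K_{j-2}$ such that

$$\|\psi_{j-2}(z;R)-U\psi_{j-2}(R)\|\le d_{j-2}(z;R)+\delta. \tag{3.4}$$

Such a unitary exists by *F*1). The term $\delta$ allows for numerical error.

LEMMA 3.2. *After $R_j$ is replaced by a graft of $z$, we have $d_j(z;R)=0$ if $j\le2$, and $d_j(z;R)\le d_{j-2}(z;R)+\delta$ if $j\ge3$.*

*Proof.* For $j\le2$ the vectors $\psi_j(z;R)$ and $\psi_j(R)$ coincide. For $j\ge3$ the operators $U$ and $R_{j-1}$ act on different factors. Thus

$$\psi_j(z;R)-\psi_j(R)=Z_jR_{j-1}\bigl(\psi_{j-2}(z;R)-U\psi_{j-2}(R)\bigr),$$

and the claim follows from (3.4) and *F*1). ∎

LEMMA 3.3 (cf. [12], [15]). *Let $x,y$ be strategies of the two players. Write $d_j$ for $d_j(x;R)$ when $j$ is odd and for $d_j(y;R)$ when $j$ is even, and set $d_{-1}=d_0=0$. Then*

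$$|u(x,y)-v(R)|\le\sum_{j=1}^k(d_j+d_{j-2}). \tag{3.5}$$

*Proof.* Let $z$ denote whichever of $x,y$ owns move $j$, and let $Z_j$ be its move. By *F*1), choose a unitary $U_j$ of $\mathcal K_j$ with

$$\|\psi_j(z;R)-U_j\psi_j(R)\|=d_j .$$

Set $U_{-1}=U_0=I$. We have

$$\|\psi_{j-1}(z;R)-U_{j-2}\psi_{j-1}(R)\|=d_{j-2}.$$

Indeed, for $j\le2$ the two vectors coincide, and for $j\ge3$ we apply $R_{j-1}$ to the relation defining $U_{j-2}$. Applying $Z_j$ and the triangle inequality gives

$$\|Z_jU_{j-2}\psi_{j-1}(R)-U_j\psi_j(R)\|\le d_{j-2}+d_j. \tag{3.6}$$

Let $\phi_j$ be the vector after move $j$ when $x$ plays against $y$, and put

$$e_j=\|\phi_j-U_{j-1}U_j\psi_j(R)\|.$$

Then $e_0=0$. Since $U_{j-1}$ commutes with $Z_j$, the vector $\phi_j=Z_j\phi_{j-1}$ is at distance $e_{j-1}$ from $U_{j-1}Z_jU_{j-2}\psi_{j-1}(R)$. By (3.6),

$$e_j\le e_{j-1}+d_{j-2}+d_j .$$

Finally, $U_{k-1}$ and $U_k$ commute with $\Pi$, so *F*4) gives (3.5). ∎

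**4. The Decomposition Procedure.** Let $N$ be a positive integer. Define

$$\delta=\frac1{2k^2N},\qquad T_k=1,\qquad T_{j-1}=192\,k^5N^3\ell_j\,T_j,\qquad \tau_j=\frac{12\,T_j}{\delta^2},$$

and put $T=T_0$. Then $\tau_j\ge2\tau_{j+2}$ and

$$T=(192\,k^5N^3)^k\,\ell_1\cdots\ell_k,\qquad \tau_j\ell_j=\frac{T_{j-1}}{4kN}. \tag{4.1}$$

Given the earlier iterates $(x_i,y_i)$, $0\le i<s$, each player has his own concave program.

*PM$(s,R)$.* Maximize, over $X$ and over $Y$ respectively,

$$\Phi_s(x;R)=\sum_{i<s}u(x,y_i)+\Psi(x;R),\qquad \Phi_s(y;R)=\sum_{i<s}\bigl(1-u(x_i,y)\bigr)+\Psi(y;R).$$

**Algorithm 1**

*Step 1.* Take any reference $R$ and put $s:=0$.

*Step 2.* Treat $j=1,\dots,k$ in this order. If $T_j$ divides $s$, find a 1-optimal solution $z$ of the current problem *PM$(s,R)$* of the owner of move $j$, and replace $R_j$ by a graft of $z$.

*Step 3.* Find 1-optimal solutions $x_s,y_s$ of the two problems *PM$(s,R)$*. Put $v_s=v(R)$.

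*Step 4.* If $s<T-1$, increase $s$ by one and return to Step 2. Otherwise output the averages $\bar x,\bar y,\bar v$ of $x_s,y_s,v_s$ over $0\le s<T$.

The main point is that every nearly optimal strategy stays close to the reference.

LEMMA 4.1. *Consider a moment of iteration $s$ at which Step 2 has already treated the indices $1,\dots,j$. If $z$ is 1-optimal for the current problem of the owner of move $j$, then $d_j(z;R)\le j\delta$.*

*Proof.* We use induction on $j$. Let $s'$ be the largest multiple of $T_j$ not exceeding $s$. Let $z'$ be the strategy grafted at $j$ in iteration $s'$, and let $R'$ be the reference just before that graft.

Each $T_i$ with $i<j$ is a multiple of $T_j$. Hence $R_i=R_i'$ for $i<j$, and $R_j$ is still the graft of $z'$. In particular, $\rho_i(\cdot\,;R)=\rho_i(\cdot\,;R')$ for $i\le j$.

By (3.1) and (4.1), the oscillation (maximum minus minimum) of $\Phi_s(\cdot\,;R)-\Phi_{s'}(\cdot\,;R')$ is at most

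$$(s-s')+4\sum_{i>j}\tau_i\ell_i\le T_j-1+\sum_{i>j}\frac{T_{i-1}}{kN}\le2T_j-1 .$$

Thus $z$ is $2T_j$-optimal for *PM$(s',R')$*, while $z'$ is 1-optimal for it. Lemma 3.1 gives

$$b\bigl(\rho_j(z;R),\rho_j(z';R)\bigr)^2\le\frac{4(2T_j+1)}{\tau_j}\le\delta^2 .$$

Therefore $d_j(z;R)\le d_j(z';R)+\delta$.

If $j\le2$, then $d_j(z';R)=0$ by Lemma 3.2. If $j\ge3$, that lemma and the induction hypothesis, applied at the moment of the graft, give

$$d_j(z';R)\le d_{j-2}(z';R')+\delta\le(j-1)\delta .$$

In both cases $d_j(z;R)\le j\delta$. ∎

THEOREM 4.1. *Under H*1), *Algorithm 1 solves at most $4T$ one-player problems, with $T$ given by* (4.1). *Its output satisfies $(\bar x,\bar y)\in X\times Y$ and*

$$\max_{x\in X}u(x,\bar y)\le\bar v+\frac1N,\qquad \min_{y\in Y}u(\bar x,y)\ge\bar v-\frac1N. \tag{4.2}$$

*Proof.* The number of problems is $2T+\sum_{j=1}^kT/T_j\le4T$. The averages are feasible by convexity.

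Let $R^s$ be the reference in Step 3 of iteration $s$. Let $x^+$ maximize over $X$ the function

$$\Phi_{s+1}(\cdot\,;R^s)=\Phi_s(\cdot\,;R^s)+u(\cdot\,,y_s).$$

Since $0\le u\le1$, the point $x^+$ is 1-optimal for *PM$(s,R^s)$*. So Lemma 4.1 applies to both $x^+$ and $y_s$, and Lemma 3.3 yields

$$u(x^+,y_s)\le v_s+\sum_{j=1}^k(2j-1)\delta=v_s+\frac1{2N}.$$

Consequently,

$$\max_X\Phi_{s+1}(\cdot\,;R^s)\le\max_X\Phi_s(\cdot\,;R^s)+v_s+\frac1{2N}. \tag{4.3}$$

It remains to account for the changes of reference. The term $\tau_jE_j$ contributes at most $2\tau_j\ell_j$ to $\Phi_0$. Afterwards it changes only at positive multiples of $T_{j-1}$, each time by at most $2\tau_j\ell_j$. Its initial value and all its changes together contribute at most

$$2\tau_j\ell_j\,\frac T{T_{j-1}}=\frac T{2kN}.$$

Summing (4.3) and using $\Psi\ge0$, we obtain

$$T\max_{x\in X}u(x,\bar y)\le\max_X\Phi_T(\cdot\,;R^{T-1})\le T\bar v+\frac T{2N}+\frac T{2N}.$$

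This is the first inequality in (4.2). The second follows from the same argument for the other player, with $1-u$ and $1-v_s$ in place of $u$ and $v_s$. ∎

**5. A Finite Procedure for the Fractional Problem.** Let $0<\varepsilon\le1$ and $N=\lceil16\kappa^2/\varepsilon\rceil$. For $|t|\le\kappa$, the operator

$$\Pi_t=\frac12I+\frac{A^1-tA^2}{4\omega\kappa}$$

lies between $0$ and $I$. Its payoff $u$ satisfies $f-tg=4\omega\kappa\,(u-\tfrac12)$.

**Algorithm 2**

*Step 1.* Take any $(x',y')\in X\times Y$. Put $t^-:=-\kappa$ and $t^+:=\kappa$.

*Step 2.* Put $t:=(t^-+t^+)/2$ and apply Algorithm 1 to $\Pi_t$.

*Step 3.* If $\bar v\ge1/2$, put $t^-:=t$ and $x':=\bar x$. Otherwise put $t^+:=t$ and $y':=\bar y$.

*Step 4.* If $t^+-t^->\varepsilon/2$, return to Step 2. Otherwise output $(x',y')$.

THEOREM 5.1. *Under H*1)–*H*3), *Algorithm 2 finds an $\varepsilon$-optimal solution of DFM. It solves, each to additive accuracy 1, at most*

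$$4\,\lceil\log(4\kappa/\varepsilon)\rceil\,(192\,k^5N^3)^k\,\ell_1\cdots\ell_k$$

*concave programs, each over $X$ alone or over $Y$ alone.*

*Proof.* We show that the inequalities

$$\min_{y\in Y}h(x',y)\ge t^--\frac\varepsilon4,\qquad \max_{x\in X}h(x,y')\le t^++\frac\varepsilon4 \tag{5.1}$$

hold throughout. They hold initially because $|h|\le\kappa$.

If $\bar v\ge1/2$, then (4.2) gives $f(\bar x,y)-tg(\bar x,y)\ge-4\omega\kappa/N$ for all $y\in Y$. By *H*3),

$$h(\bar x,y)\ge t-4\kappa^2/N\ge t-\varepsilon/4 .$$

The other case is symmetric. The algorithm stops after $\lceil\log(4\kappa/\varepsilon)\rceil$ bisections, and (5.1) then gives $\varepsilon$-optimality. The count follows from Theorem 4.1. ∎

**6. Refereed Games: the Upper Bound.** A referee receives an input of length $n$ and talks privately with two provers of unlimited power and memory. The first prover wants acceptance and the second rejection. The referee decides a language if the max-min acceptance probability is at least $2/3$ on its members and at most $1/3$ on other inputs. A classical referee runs in probabilistic polynomial time with private coins. A quantum referee is a polynomial-time uniform family of quantum circuits.

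*Definition 6.1.* A referee *with $k$ crossings* consists of two halves, one attached to each prover. The halves begin in a jointly prepared state (classically, with shared coins). There follow $k+1$ sessions, belonging alternately to the first and the second prover. In a session, the prover exchanges any polynomial number of messages with his half. After each of the first $k$ sessions, that half sends one message, called a *crossing*, to the other half. At the end, the decision is computed from the memories of both halves.

Let $k(n)$ and $\ell(n)$ be polynomially bounded integer functions, computable in time polynomial in $n$, with $1\le k<\ell$. We consider three classes:

- $\mathrm{QRG}[k,\ell]$ consists of the languages decided by quantum referees with $k$ crossings of $\ell^{O(1)}$ qubits each.
- $\mathrm{RG}[k,\ell]$ is its classical counterpart.
- $\mathrm{ALT}[k,\ell]$ consists of the languages decided by alternating Turing machines working simultaneously in polynomial space and in time $(n\ell^k)^{O(1)}$.

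THEOREM 6.1. $\mathrm{QRG}[k,\ell]\subseteq\mathrm{ALT}[k,\ell]$.

*Proof.* We implement Algorithm 1 by polynomial-space uniform Boolean circuits of bounded fan-in, size $2^{n^{O(1)}}$ and depth $(n\ell^k)^{O(1)}$. This is enough (cf. [17]). An alternating machine evaluates such a circuit by walking from the output towards the inputs. At each gate it guesses the wiring and checks the guess on a separate branch, using the equality of PSPACE and alternating polynomial time [3].

We use two known tools.

(a) Products, exponentials, and approximate spectral and singular value decompositions of matrices are computable in NC (see [10], [13]). For matrices of order $2^{n^{O(1)}}$ and error $2^{-n^{O(1)}}$, this means depth $n^{O(1)}$.

(b) Consider a concave function of $r$ density matrices of order at most $D_0$, with Lipschitz constant $\Lambda_0\ge1$ in each argument for the trace norm. The matrix multiplicative weights method maximizes it to any fixed additive accuracy in $O(r^2\Lambda_0^2\log D_0)$ steps. Each step needs an approximate supergradient and $r$ normalized matrix exponentials (see [1], [10]).

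*i) The dialogue.* Regard a prover together with his half as one player. Add two messages after the $k$ crossings. The half that holds the last session sends its whole memory, and the other half then sends the decision qubit. We obtain a problem *PA* with $k+2$ messages. The sets $X,Y$ are affine images of the provers' own strategy sets, so *H*1) holds.

Let each half, with probability $1/32$, replace all its outgoing messages in this dialogue by maximally mixed states. The value changes by at most $1/16$. With $N=20$, comparing $\bar v$ with $1/2$ therefore decides the input. Since $k<\ell$, formula (4.1) gives $T=(n\ell^k)^{O(1)}$. All the spaces $\mathcal K_j$ have dimension $2^{n^{O(1)}}$.

Strategies are stored and averaged as Choi matrices. Because of the added noise, $J_j\ge2^{-n^{O(1)}}I$ throughout $X$ and $Y$. We recover moves by the formula (see [2])

$$Z_j\xi=\sum_a\Bigl[\bar J_j^{1/2}\bigl(\bar J_{j-2}^{-1/2}\xi\otimes e_a\bigr)\Bigr]\otimes e_a . \tag{6.1}$$

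Here $J_j$ is regarded as an operator on $\mathcal K_j$, the bar denotes complex conjugation, $(e_a)$ is the standard basis of $\mathcal M_j$, and $J_{-1}=J_0=I$. The identity $\operatorname{tr}_{\mathcal M_j}J_j=J_{j-2}\otimes I$ shows that $Z_j$ is an isometry. In a composition of these moves the intermediate square roots cancel, which gives the prescribed Choi matrices.

A graft requires in addition one singular value decomposition, to find $U$ in (3.4). Thus moves and grafts are computable in depth $n^{O(1)}$.

*ii) The one-player problem.* Consider the first player; the second is treated in the same way. Form an environment from his half of the referee, a flag qubit in the state $(e_0+e_1)/\sqrt2$, and a simulated opponent. On flag $0$ the opponent makes the moves of the average of $y_0,\dots,y_{s-1}$ (any moves if $s=0$). On flag $1$ he makes his moves from $R$.

The prover gives $r=n^{O(1)}$ answers to this environment through a register $\mathcal Q$. Between answers the environment acts by known isometries $G_i$. Let $\xi_i$ be the state of the environment and $\mathcal Q$ after answer $i$, with $\xi_0$ the known pure initial state. Every prover satisfies

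$$\operatorname{tr}_{\mathcal Q}\xi_i=\operatorname{tr}_{\mathcal Q}(G_i\xi_{i-1}G_i^*),\qquad 1\le i\le r. \tag{6.2}$$

Up to an additive constant, the objective of *PM$(s,R)$* equals

$$2s\operatorname{tr}(\Pi'\xi_r)+2\sum_{j\ \mathrm{odd}}\tau_j\,H_j\bigl(\mathcal N_j(\xi_{i(j)})\bigr). \tag{6.3}$$

In this formula:

- $\Pi'$ tests for flag $0$ and eventual acceptance.
- $i(j)$ is the last answer before message $j$ is sent.
- The channel $\mathcal N_j$ runs the environment up to that message and measures the flag. It keeps the flag and $\mathcal K_{j-1}\otimes\mathcal M_j$, and on flag $0$ it resets the latter to a fixed pure product state.
- $H_j$ is the entropy of $\mathcal M_j$ conditional on the flag and $\mathcal K_{j-1}$.

By *F*3), (6.3) is concave on all tuples of density matrices. Mix the output of each $\mathcal N_j$ with the maximally mixed state, using a sufficiently small weight $2^{-n^{O(1)}}$. By the Fannes inequality [19], this changes (6.3) by at most $1/8$. The matrix logarithms in its gradient now have norm $n^{O(1)}$. The resulting concave function $\widehat\Phi$ therefore has a Lipschitz constant $\Lambda=Tn^{O(1)}$ in each argument.

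Let $\nu_i$ be the trace norm of the difference of the two sides of (6.2). Using (b), find a $1/4$-optimal tuple for

$$\widehat\Phi-\lambda\sum_i\nu_i$$

among all tuples of density matrices. At this tuple $\widehat\Phi$ is at least its maximum over provers, less $1/4$. The oscillation of $\widehat\Phi$ is at most $2r\Lambda$, so

$$\sum_i\nu_i\le(2r\Lambda+1)/\lambda .$$

Choose purifications $\phi_i$ of the $\xi_i$ in a common private space. By *F*1) and *F*2), there are unitaries $W_i$ of that space and $\mathcal Q$ such that

$$\|W_iG_i\phi_{i-1}-\phi_i\|\le\sqrt{\nu_i}.$$

They are computed by singular value decompositions. The prover who applies them produces states within $2\sum_i\sqrt{\nu_i}$ of the $\xi_i$ in trace norm. For a suitable $\lambda=(Tn)^{O(1)}$, the resulting loss in $\widehat\Phi$ is at most $1/8$.

This prover is $5/8$-optimal for *PM$(s,R)$*, and the Choi matrices of the corresponding strategy are found by matrix multiplication. The whole computation has depth $(Tn)^{O(1)}$.

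*iii) Precision and total cost.* Compute with error $2^{-p(n)}$, for a sufficiently large polynomial $p$. Replace, for the analysis, each computed $W_i$ and $U$ by a nearby exact unitary. Through (6.1), this defines exactly feasible strategies and exact reference moves close to the stored ones.

These exact objects form a legitimate run of Algorithm 1, because only 1-optimality is required and (3.4) has slack $\delta$. Each of them is defined from freshly computed unitaries, so errors do not accumulate from one iteration to the next.

There are at most $4T$ one-player problems, and $T\le2^{n^{O(1)}}$. The circuits thus have the required size and depth. ∎

**7. Refereed Games: the Exact Hierarchy.** The converse inclusion needs only classical referees. By a *round* we mean one private question to each prover, followed by the two answers.

THEOREM 7.1. $\mathrm{ALT}[k,\ell]\subseteq\mathrm{RG}[k,\ell]$. *The referee can be chosen so that it also runs as an ordinary game of $k$ rounds.*

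*Proof. i) Arithmetization.* Encode the configurations of the alternating machine by $s=n^{O(1)}$ bits. Assume that each configuration has two successors, a halting one being its own successor. Let the bit $a_1$ of a configuration $a$ mark acceptance, and let $a_2$ mark a universal state.

Work over a field $\mathbb F$ of characteristic 2 and sufficiently large polynomial size. Let $B(a,a',a'')$ arithmetize a polynomial-size formula saying that $a',a''$ are the ordered successors of $a$. Put $\varphi_0(a)=a_1$ and

$$\varphi_{t+1}(a)=\sum_{a',a''\in\{0,1\}^s}B(a,a',a'')\bigl[a_2\,\theta'\theta''+(1-a_2)(\theta'+\theta''-\theta'\theta'')\bigr],$$

where $\theta'=\varphi_t(a')$ and $\theta''=\varphi_t(a'')$. On configurations, $\varphi_t$ indicates acceptance within $t$ steps. Its degree is at most $\deg B+1$ for every $t$.

List the summands and the partial sums, removing one summation variable at a time. End with the value at the initial configuration. We obtain polynomials $p_0,\dots,p_m$ on $\mathbb F^{3s}$, of degree at most $d=n^{O(1)}$, such that

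$$p_i(a)=\Gamma_i\bigl(a,p_{i-1}(a^{(0)}),p_{i-1}(a^{(1)})\bigr). \tag{7.1}$$

The points $a^{(0)},a^{(1)}$ and the function $\Gamma_i$ are computable in polynomial time from $i$ and $a$, and so is $p_0$. The polynomial $p_m$ is the constant 1 on accepted inputs and 0 on the others. Repeating $p_m$ if necessary, we may assume that $m=m_0q^{k-1}$, with $q=\ell^{O(1)}$ and $m_0=n^{O(1)}$.

*ii) The questions.* Independently for each level $i$, choose a uniform affine map $D_i:\mathbb F\to\mathbb F^{3s}$, uniform distinct $\eta_i,\gamma_i\in\mathbb F$, and a uniform $\alpha_i\in\mathbb F\setminus\{0,1\}$. Put $w_i=D_i(\gamma_i)$. For $i<m$, let $C_i$ be the curve of degree at most 2 with

$$C_i(0)=w_{i+1}^{(0)},\qquad C_i(1)=w_{i+1}^{(1)},\qquad C_i(\alpha_i)=D_i(\eta_i).$$

To query level $i$, the referee gives $(i,C_i)$ to the first prover and $(i,D_i)$ to the second. They return univariate polynomials $c_i,e_i$ of degrees at most $2d$ and $d$. The *true* answers are $p_i\circ C_i$ and $p_i\circ D_i$. The level *agrees* if $c_i(\alpha_i)=e_i(\eta_i)$.

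At level $0$ the referee supplies the true answers and declares agreement. At level $m$ it supplies $e_m=0$ and declares disagreement.

*iii) The search.* The referee keeps an interval of levels whose left end is declared to agree and whose right end is declared to disagree. It starts with $[0,m]$.

In each of the first $k-1$ rounds, it divides the interval into $q$ equal parts, queries the division points, and keeps the first part of the same kind. In these rounds the two values are compared through their images under a random $\mathbb F_2$-linear map $\pi$ with $\lceil\log(100kq)\rceil$ output bits. We call these images fingerprints.

In round $k$ the referee queries all remaining interior levels and compares exactly. It obtains the first $i$ in the interval such that $i-1$ is declared to agree and $i$ to disagree. It rejects if and only if

$$e_i(\gamma_i)=\Gamma_i\bigl(w_i,c_{i-1}(0),c_{i-1}(1)\bigr). \tag{7.2}$$

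This can be done with $k$ crossings. The two questions of round $j$ are asked in sessions $j$ and $j+1$. Crossing $j$ carries the part selected in round $j-1$ (if $j>1$) and the fingerprints of round $j$ (if $j<k$). Its length is $\ell^{O(1)}$. The exact comparisons and (7.2) belong to the final decision.

Only polynomially many levels are used. Both halves know the same sequence of intervals, so they can assign blocks of shared coins to levels in order of first use.

*iv) Accepted inputs.* Let the first prover answer truly. A declared disagreement then means that $e_i$ is false, also when $i=m$. The right side of (7.2) is $p_i(D_i(\gamma_i))$.

The search and the second prover's answers depend only on the $D_j$, the $\eta_j$, the map $\pi$ and his own coins. Given these, $\gamma_i$ is uniform outside $\eta_i$. The referee therefore rejects with probability at most $d/(|\mathbb F|-1)$.

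*v) Rejected inputs.* Let the second prover answer truly. The points $D_j(\eta_j)$ and $w_j$, over all $j$, are independent and uniform. Given all the $w_j$ and $\alpha_j$, the quadratic coefficients of the curves $C_j$ are thus independent and uniform. Hence the family $(C_j)$ is independent of $(\alpha_j)$ and $\pi$.

Consider the ideal search in which a queried level is declared to agree exactly when $c_j$ is true. It depends only on the curves and the first prover's coins. It ends with $c_{i-1}$ and $e_i$ both true, so (7.2) holds by (7.1).

The real search differs from it only if some false answer of the ideal search passes its comparison. The probability of this is at most

$$(kq+m_0)\frac{2d}{|\mathbb F|-2}+\frac1{100}.$$

For a sufficiently large field, both error probabilities are below $1/3$. ∎

THEOREM 7.2. *For polynomially bounded, polynomial-time computable functions with $1\le k(n)<\ell(n)$,*

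$$\mathrm{RG}[k,\ell]=\mathrm{QRG}[k,\ell]=\mathrm{ALT}[k,\ell].$$

*Proof.* A quantum referee simulates a classical one by measuring its coins and all messages. Now apply Theorems 6.1 and 7.1. ∎

*Consequence 7.1. Let $k(n)\ge1$ be polynomially bounded and polynomial-time computable. Each of the following models, classical or quantum, decides exactly the languages of alternating polynomial space with time $n^{O(k)}$:*

*(i) games with polynomially many messages, in an order fixed in advance, in which the referee turns from one prover to the other at most $k$ times;*

*(ii) games of $k$ rounds.*

*Proof.* Take $\ell=n+k+2$, so that a crossing can carry the referee's whole memory. A game of type (i) then has at most $k+1$ crossings, allowing for an empty first session. A game of type (ii) is of type (i) if the two questions are delivered in opposite orders in successive rounds. Theorem 6.1 gives the upper bound. The referee of Theorem 7.1 is of both types. ∎

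Thus long uninterrupted conversations add no power, and neither does quantum communication, at any level of the hierarchy. Multiplying the number of alternations by a constant also leaves the class unchanged.

*Consequence 7.2. Under the assumptions of Theorem 7.2, if $k\log\ell=O(\log n)$, then*

$$\mathrm{RG}[k,\ell]=\mathrm{QRG}[k,\ell]=\mathrm{PSPACE}.$$

*Proof.* In this case $\mathrm{ALT}[k,\ell]$ is alternating polynomial time, which equals PSPACE [3]. ∎

This covers any constant number of alternations between polynomially long conversations; one alternation is the case treated in [10]. It also covers $O(\log n/\log\log n)$ crossings of polylogarithmic length.
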